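# Exact order of differentiability and second order conditions in optimal control of the membrane equation with strong viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract** A strongly viscous membrane over a smooth bounded open set of $\mathbf R^n$ is considered with Dirichlet conditions and finite energy data. The mapping from an $L^2$ force to the weak solution, known to be Gâteaux differentiable, is shown to be continuously Fréchet differentiable in every dimension. It is analytic for $n=1$, and $C^\infty$ but in general not analytic for $n=2$. For $n\ge3$ its order of smoothness is exactly $n/(n-2)$ at every point. For quadratic costs with a coercive control term, optimal controls exist. Second order sufficient conditions are proved for all bounded observations if $n\le4$, and for distributive, terminal value and velocity observations if $n\le6$. Both bounds on $n$ are sharp. For polyhedric admissible sets the conditions are also necessary for quadratic growth.

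**Key words:** Optimal control; Membrane with strong viscosity; Fréchet differentiability; Second order optimality conditions; Critical dimension

## 1 Introduction

The height $y$ of a stretched film with internal friction is modelled by

$$\frac{\partial^2y}{\partial t^2}-\operatorname{div}\Big(\frac{\nabla y}{\sqrt{1+|\nabla y|^2}}\Big)-\mu\Delta\frac{\partial y}{\partial t}=f,\tag{1.1}$$

with viscosity $\mu>0$ and force $f$. Smooth solutions were studied by Kobayashi, Pecher and Shibata [10], weak solutions by Hwang and Nakagiri [8], and weak and strong solutions with a bilinear term by Hwang [5]. In [7] Hwang and Nakagiri treated the controlled equation

$$\frac{\partial^2y(v)}{\partial t^2}-\operatorname{div}\Big(\frac{\nabla y(v)}{\sqrt{1+|\nabla y(v)|^2}}\Big)-\mu\Delta\frac{\partial y(v)}{\partial t}=f+Bv,\tag{1.2}$$

where $Bv$ is square integrable. Their main theorem says that $v\mapsto y(v)$ is Gâteaux differentiable into the space $W(0,T)$ of weak solutions. They deduce first order conditions for an optimal control, whose existence they assume. Hwang [6] later proved Fréchet differentiability for a damped Kirchhoff-type equation. We know of no such result for weak solutions of (1.2).

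The difficulty is that a nonlinear superposition operator is differentiable between Lebesgue spaces only with a loss of integrability (Appell and Zabrejko [3]). Compensating this loss by higher integrability is an established method; see Wachsmuth [15], and Meinlschmidt, Meyer and Walther [11], who obtain second order sufficient conditions in regularized plasticity under additional integrability assumptions.

The aim of this paper is to find exactly how smooth the solution mapping of (1.2) is, with no hypothesis on the data beyond those of [7]. From $L^2$ forces into $W(0,T)$ the mapping is

- real analytic if $n=1$;
- $C^\infty$ if $n=2$, but not analytic at the state of rest;
- $C^{2,1}$ and nowhere three times Fréchet differentiable if $n=3$;
- $C^{1,1}$ and nowhere twice Fréchet differentiable if $n=4$;
- $C^{1,2/(n-2)}$, and nowhere of a higher Hölder class, if $n\ge5$.

Into $H^1(0,T;L^2(\Omega))$ the exact order is $(n+2)/(n-2)$ for $n\ge3$. We then prove that optimal controls exist, and we give second order conditions in the norm of the control space. These hold for every bounded observation when $n\le4$, and for the two concrete observations of [7] when $n\le6$. Counterexamples show that the sufficient condition fails in all the remaining dimensions.

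The gradient of a state is in general only square integrable, but the gradient of the difference of two states is better. We see this from a Volterra equation for the gradient, a device that goes back to Andrews [2] and Rybka [12] in viscoelasticity. The negative results come from concentrating forces.

## 2 Preliminaries

Throughout, $\Omega\subset\mathbf R^n$ is bounded and open with smooth boundary $\Gamma$, and $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$. The letter $c$ denotes positive constants, and $q'$ is the exponent conjugate to $q$. We use the Hilbert spaces

$$W=W(0,T)=\{y:\ y,y'\in L^2(0,T;H_0^1(\Omega)),\ y''\in L^2(0,T;H^{-1}(\Omega))\},$$

$$W_0=\{z\in W: z(0)=z'(0)=0\},\qquad V=H^1(0,T;L^2(\Omega)),$$

and the Banach spaces

$$X_r=L^2(0,T;L^r(\Omega)),\quad Y_r=L^\infty(0,T;L^r(\Omega)),\quad \mathcal H_q=L^2(0,T;W^{-1,q}(\Omega)).$$

Elements of $X_r$ and $Y_r$ may be vector or tensor valued. With $G(\xi)=\xi/\sqrt{1+\xi\cdot\xi}$, the Dirichlet problem for (1.1) is

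$$\begin{cases}y''-\operatorname{div}G(\nabla y)-\mu\Delta y'=f&\text{in }Q,\\ y=0&\text{on }\Sigma,\\ y(0)=y_0,\quad y'(0)=y_1&\text{in }\Omega.\end{cases}\tag{2.1}$$

A weak solution is a function $y\in W$ that takes the initial values and satisfies the equation in $\mathcal H_2$.

**Theorem 2.1** ([8]; see [7, Theorem 2.1]) *For $y_0\in H_0^1(\Omega)$, $y_1\in L^2(\Omega)$ and $f\in\mathcal H_2$ there is exactly one weak solution of* (2.1).

We have $|G|\le1$. The matrix $G'(\xi)$ is symmetric and positive definite with norm at most $1$, and every derivative of $G$ is bounded on $\mathbf R^n$. Hence the Taylor remainders satisfy

$$N_k(a,\xi):=G(a+\xi)-\sum_{m=0}^k\frac{G^{(m)}(a)\xi^{\otimes m}}{m!},\qquad |N_k(a,\xi)|\le c_k|\xi|^{k+\alpha}\quad(0\le\alpha\le1).\tag{2.2}$$

Let $\Delta$ be the Dirichlet Laplacian. We use the classical fact that the Riesz transform $\mathcal R=\nabla(-\Delta)^{-1/2}$ is bounded on $L^r(\Omega)$ for all $1<r<\infty$ (Seeley [13], Shen [14]; for $n=1$ it is the theorem of M. Riesz on conjugate functions).

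Put $E=\nabla(-\Delta)^{-1}$. Then $-\operatorname{div}Eg=g$ and $E(-\operatorname{div}F)=\mathcal R\mathcal R^*F$, so $E:\mathcal H_q\to X_q$ is bounded for $2\le q<\infty$. We call $q$ a *Sobolev exponent* if

$$2\le q<\infty,\qquad (n-2)q\le2n.$$

For such $q$ the space $L^2(Q)$ is continuously imbedded in $\mathcal H_q$.

For a measurable matrix field $A$ on $Q$ with operator norm $|A|\le1$, set

$$L_Az=z''-\mu\Delta z'-\operatorname{div}(A\nabla z).$$

**Lemma 2.1** *The following statements hold uniformly in $A$.*

(i) *$L_A:W_0\to\mathcal H_2$ is an isomorphism. For $F\in X_2$ we write $\mathcal Z_AF=L_A^{-1}(-\operatorname{div}F)$ and $\mathcal T_AF=\nabla\mathcal Z_AF$.*

(ii) *$\|\mathcal T_AF\|_{Y_r}\le c_r\|F\|_{X_r}$ for $1<r<\infty$.*

(iii) *$\|\mathcal Z_AF\|_V\le c_q\|F\|_{X_{q'}}$ for every Sobolev exponent $q$.*

(iv) *If $g_j\to0$ weakly in $L^2(Q)$, then $\nabla L_A^{-1}g_j\to0$ in $Y_2$.*

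*Proof.* The equation $L_0z=g$ is the heat equation for $z'$. So $L_0:W_0\to\mathcal H_2$ is an isomorphism, and integration of Duhamel's formula gives

$$(L_0^{-1}g)(t)=\frac1\mu\int_0^t(I-e^{\mu(t-s)\Delta})(-\Delta)^{-1}g(s)\,ds.\tag{2.3}$$

Thus $\mathcal K:=\mathcal T_0$ has the form

$$(\mathcal KF)(t)=\int_0^tK(t-s)F(s)\,ds,\qquad K(t)=\mu^{-1}\mathcal R(I-e^{\mu t\Delta})\mathcal R^*.$$

The heat semigroup is contractive on $L^r$, so $\kappa_r=\sup_t\|K(t)\|_{\mathcal L(L^r)}$ is finite. It follows that $\mathcal K:X_r\to Y_r$ is bounded and that

$$\|(\mathcal KA)^j\|_{\mathcal L(Y_r)}\le\frac{(\kappa_rT)^j}{j!},\qquad\|(I+\mathcal KA)^{-1}\|_{\mathcal L(Y_r)}\le e^{\kappa_rT}.\tag{2.4}$$

The equation $L_Az=-\operatorname{div}F$ is equivalent to the pair

$$L_0z=-\operatorname{div}(F-A\zeta),\qquad \zeta=(I+\mathcal KA)^{-1}\mathcal KF,\tag{2.5}$$

and then $\zeta=\nabla z$. This gives (ii), and also (i) on taking $F=Eg$.

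For (iii), test the first equation of (2.5) with $(-\Delta)^{-1}z'$. By (ii),

$$\mu\|z'\|_{L^2(Q)}^2\le\|F-A\zeta\|_{X_{q'}}\|Ez'\|_{X_q}\le c\|F\|_{X_{q'}}\|z'\|_{L^2(Q)}.$$

By (2.3), $L_0^{-1}$ maps $L^2(Q)$ boundedly into $C([0,T];H^2)\cap H^1(0,T;H_0^1)$. This space is compactly imbedded in $C([0,T];H^1_0)$ by the Arzelà–Ascoli theorem. Since $\nabla L_A^{-1}g=(I+\mathcal KA)^{-1}\nabla L_0^{-1}g$, we obtain (iv). ∎

By density we extend $\mathcal T_A$ to $X_r$ for $1<r<2$, and $\mathcal Z_A$ to $X_{q'}$. The extensions agree on their common domains.

A mapping between Banach spaces is of class $C^{k,\alpha}$, with $k\ge1$ and $0<\alpha\le1$, if it has $k$ Fréchet derivatives and the last one is globally $\alpha$-Hölder continuous. The next lemma is a known converse of Taylor's theorem (cf. Johanis [9]).

**Lemma 2.2** *Let $\Phi$ be a mapping between Banach spaces. Suppose that for each $h$ there is a continuous polynomial $P_h$ of degree at most $k$ with $\|\Phi(x)-P_h(x)\|\le c\|x-h\|^{k+\alpha}$ for all $x$, where $c$ is independent of $h$. Then $\Phi\in C^{k,\alpha}$ and $D^j\Phi(h)=D^jP_h(h)$ for $j\le k$.*

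*Proof.* Let $\delta=\|\tilde h-h\|$. On the ball of radius $\delta$ about $\tilde h$ we have $\|P_{\tilde h}-P_h\|\le c\delta^{k+\alpha}$. Lagrange interpolation on lines through $\tilde h$, followed by polarization, gives

$$\|D^jP_{\tilde h}(\tilde h)-D^jP_h(\tilde h)\|\le c\delta^{k+\alpha-j}.$$

For $j<k$ this shows that $h\mapsto D^jP_h(h)$ has the derivative $D^{j+1}P_h(h)$. For $j=k$ it is the Hölder estimate. ∎

## 3 Quadratic cost optimal control problems

Fix $y_0\in H_0^1(\Omega)$, $y_1\in L^2(\Omega)$ and $f\in\mathcal H_2$. For $h\in\mathcal H_2$ let $S(h)$ be the weak solution of (2.1) with force $f+h$.

We keep the setting of [7]. Thus $\mathcal U$ and $M$ are Hilbert spaces, $B\in\mathcal L(\mathcal U,L^2(Q))$, $C\in\mathcal L(W,M)$, $z_d\in M$, and the state is $y(v)=S(Bv)$. The cost

$$J(v)=\|Cy(v)-z_d\|_M^2+(Rv,v)_{\mathcal U}\tag{3.1}$$

is minimized over a nonempty closed convex set $\mathcal U_{ad}\subset\mathcal U$. Here $R\in\mathcal L(\mathcal U)$ is symmetric and $(Rv,v)_{\mathcal U}\ge\nu\|v\|_{\mathcal U}^2$ with $\nu>0$.

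Subtraction of two state equations gives the following lemma.

**Lemma 3.1** *Let $h,g\in\mathcal H_2$, $a=\nabla S(h)$, $A=G'(a)$ and $\hat y=S(h+g)-S(h)$. Then $\hat y\in W_0$ and*

$$L_{\tilde A}\hat y=g,\qquad\tilde A=\int_0^1G'(a+s\nabla\hat y)\,ds,\tag{3.2}$$

$$L_A\hat y=g+\operatorname{div}N_1(a,\nabla\hat y).\tag{3.3}$$

Let $\sigma=k+\alpha$ with $k\ge1$ an integer and $0<\alpha\le1$. We say that $S:\mathcal H\to\mathcal Y$ has *exact order* $\sigma$ if it is of class $C^{k,\alpha}$, and there is no $h\in\mathcal H$ for which

$$\|S(h+g)-S(h)-P(g)\|_{\mathcal Y}=o(\|g\|_{\mathcal H}^\sigma)\quad(g\to0)\tag{3.4}$$

holds with a continuous polynomial $P$ of any degree. If $\sigma$ is an integer, $S$ is then nowhere $\sigma$ times Fréchet differentiable. Otherwise $D^kS$ has a Hölder exponent larger than $\alpha$ on no nonempty open set.

**Theorem 3.1** *For every $n\ge1$ the mapping $S:L^2(Q)\to W$ is continuously Fréchet differentiable, and $DS(h)=L_A^{-1}$ with $A=G'(\nabla S(h))$. Moreover:*

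(a) *$S:L^2(Q)\to W$ is real analytic if $n=1$, and of class $C^\infty$ if $n=2$.*

(b) *If $n\ge3$, then $S:L^2(Q)\to W$ has exact order $\dfrac n{n-2}$.*

(c) *If $n\ge3$, then $S:L^2(Q)\to V$ has exact order $\dfrac{n+2}{n-2}$.*

(d) *For all $n\ge1$ and $2<q<\infty$, $S:\mathcal H_q\to W$ has exact order $q/2$. The mapping $S:\mathcal H_2\to W$ is nowhere Fréchet differentiable.*

The positive assertions for $L^2(Q)$ pass to $v\mapsto y(v)$ for every $B$, and so they contain [7, Theorem 3.1]. The negative assertions in (b) and (c) concern $\mathcal U=L^2(Q)$, $B=I$.

*Proof. Step 1. Taylor expansion.* Let $2<q<\infty$, $h\in\mathcal H_2$ and $g\in\mathcal H_q$. We use the notation of Lemma 3.1 and put $\xi=\nabla\hat y$. For $1\le s<q$ we write $U=\mathcal O(s)$ if

$$\|U\|_{Y_{q/s}}\le c\|g\|_{\mathcal H_q}^s$$

with $c$ independent of $h$ and $g$. By Hölder's inequality, $\mathcal O(s_1)\otimes\mathcal O(s_2)=\mathcal O(s_1+s_2)$ when $s_1+s_2<q$.

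By (3.2) and Lemma 2.1(ii), $\xi=\mathcal T_{\tilde A}Eg=\mathcal O(1)$. By (3.3),

$$\hat y=\mathcal Z_AF,\qquad\xi=\mathcal T_AF,\qquad F=Eg-N_1(a,\xi).$$

For integers $1\le j<q$ define $F_j$ and $\zeta_j=\mathcal T_AF_j$ recursively by $F_1=Eg$ and

$$F_j=-\sum_{m=2}^j\frac{G^{(m)}(a)}{m!}\sum_{j_1+\dots+j_m=j}\zeta_{j_1}\otimes\dots\otimes\zeta_{j_m}\qquad(j\ge2),$$

where all indices are positive. By induction and Lemma 2.1(ii), $\zeta_j=\mathcal O(j)$, and $F_j$ is a continuous $j$-homogeneous polynomial in $g$ with values in $X_{q/j}$. For $1\le m\le k<q$ set

$$\Pi_{m,k}=\xi^{\otimes m}-\sum_{j_1+\dots+j_m\le k}\zeta_{j_1}\otimes\dots\otimes\zeta_{j_m}.$$

Fix $\alpha\in(0,1]$. We claim that, whenever $k+\alpha<q$,

$$F-\sum_{j=1}^kF_j=\mathcal O(k+\alpha),\qquad\Pi_{m,k}=\mathcal O(k+\alpha)\quad(1\le m\le k).\tag{3.5}$$

Assume this for all positive integers less than $k$; for $k=1$ nothing is assumed. For $2\le m\le k$,

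$$\Pi_{m,k}=\Pi_{1,k-m+1}\otimes\xi^{\otimes(m-1)}+\sum_{j=1}^{k-m+1}\zeta_j\otimes\Pi_{m-1,k-j}=\mathcal O(k+\alpha).$$

Together with (2.2) this gives

$$F-\sum_{j=1}^kF_j=-N_k(a,\xi)-\sum_{m=2}^k\frac{G^{(m)}(a)}{m!}\Pi_{m,k}=\mathcal O(k+\alpha).$$

Applying $\mathcal T_A$ we get $\Pi_{1,k}=\mathcal O(k+\alpha)$, which proves (3.5).

Now apply $\mathcal Z_A$ to the first relation of (3.5). If $k+\alpha=q/2$, Lemma 2.1(i) yields

$$\Big\|S(h+g)-S(h)-\sum_{j=1}^k\mathcal Z_AF_j\Big\|_W\le c\|g\|_{\mathcal H_q}^{k+\alpha}.$$

If $n\ge3$, $q=2n/(n-2)$ and $k+\alpha=q-1=(n+2)/(n-2)$, then $q/(k+\alpha)=q'$, and Lemma 2.1(iii) yields the same estimate in $V$.

Lemma 2.2 and the imbeddings $L^2(Q)\subset\mathcal H_q$ now give the smoothness stated in (b), (c) and (d). They also give $S\in C^\infty$ for $n\le2$, and $DS(h)g=\mathcal Z_AF_1=L_A^{-1}g$ in all dimensions.

*Step 2. Analyticity for $n=1$.* Expansion in cosines shows that $K(t)=\mu^{-1}(I-e^{\mu t\Delta_N})$, where $\Delta_N$ is the Neumann Laplacian. So $K(t)$ is uniformly bounded on $L^\infty(\Omega)$, and (2.4) holds in $L^\infty(Q)$. Also $\mathcal KE:L^2(Q)\to L^\infty(Q)$ is bounded.

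The function $G$ is bounded and holomorphic in the strip $|\operatorname{Im}\xi|<1/2$. Hence

$$(\xi,g)\mapsto\xi+\mathcal K\big(G(a+\xi)-G(a)\big)-\mathcal KEg$$

is analytic near $(0,0)$ from $L^\infty(Q)\times L^2(Q)$ into $L^\infty(Q)$. Its derivative in $\xi$ at $(0,0)$ is the invertible operator $I+\mathcal KA$. The implicit function theorem gives an analytic zero $\xi(g)$ for small $g$. The function

$$L_0^{-1}\big(g+\operatorname{div}(G(a+\xi(g))-G(a))\big)\in W_0$$

is analytic in $g$ and has gradient $\xi(g)$. By the uniqueness in Theorem 2.1 it equals $S(h+g)-S(h)$.

*Step 3. Concentrating forces.* Let $(\mathcal H,\mathcal Y,\sigma)$ be one of the triples in (b), (c), (d), or $(\mathcal H_2,W,1)$. Suppose that (3.4) holds at some $h$. Then $P(0)=0$, and we write $P=P_1+\dots+P_m$ with $P_j$ homogeneous of degree $j$. By Step 1, $P_1=L_A^{-1}$; for $\mathcal H=\mathcal H_2$ we use here the density of $L^2(Q)$.

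Apply Lebesgue's differentiation theorem to the function $x\mapsto A(\cdot,x)$ with values in $L^2(0,T)$. It gives a point of $\Omega$, which we take as the origin, such that $A_0(t)=A(t,0)$ is positive definite with $|A_0(t)|\le 1$ for a.e. $t$, and

$$\int_0^T\!\!\int_{|x|<\varepsilon}|A-A_0|^2\,dxdt=o(\varepsilon^n).\tag{3.6}$$

Choose $0\ne\psi\in C_c^\infty((0,T)\times\{|x|<1\})$ and put

$$\phi=\partial_1\psi,\qquad\phi_\varepsilon(t,x)=\varepsilon\phi(t,x/\varepsilon),\qquad g_\varepsilon=L_{A_0}\phi_\varepsilon.$$

Then $g_\varepsilon=-\operatorname{div}F_\varepsilon$, where

$$F_\varepsilon=\mu\nabla\phi_\varepsilon'+A_0\nabla\phi_\varepsilon-\varepsilon^2\psi''(t,x/\varepsilon)e_1.$$

Both $g_\varepsilon$ and $F_\varepsilon$ vanish for $|x|\ge\varepsilon$, and $|g_\varepsilon|\le c/\varepsilon$, $|F_\varepsilon|\le c$. Hence

$$\|g_\varepsilon\|_{L^2(Q)}\le c\varepsilon^{(n-2)/2},\qquad\|g_\varepsilon\|_{\mathcal H_q}\le c\varepsilon^{n/q},\qquad\|F_\varepsilon\|_{X_r}\le c\varepsilon^{n/r}.$$

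Set $\tau_\varepsilon=\varepsilon^{n/2}$ if $\mathcal Y=W$, and $\tau_\varepsilon=\varepsilon^{(n+2)/2}$ if $\mathcal Y=V$. For $\lambda>0$ let $\hat y_{\lambda,\varepsilon}=S(h+\lambda g_\varepsilon)-S(h)$. In every case the bounds above, (3.2) and Lemma 2.1(i), (iii) give

$$\|g_\varepsilon\|_{\mathcal H}^\sigma\le c\tau_\varepsilon,\qquad\|\hat y_{\lambda,\varepsilon}\|_{\mathcal Y}\le c\lambda\tau_\varepsilon,\tag{3.7}$$

with $c$ independent of $\lambda$ and $\varepsilon$.

*Step 4. The contradiction.* By (3.4) and (3.7), $\limsup_{\varepsilon\to0}\tau_\varepsilon^{-1}\|P(\lambda g_\varepsilon)\|_{\mathcal Y}\le c\lambda$ for each $\lambda>0$. Inverting a Vandermonde matrix, we write $\lambda^jP_j(g_\varepsilon)$ as a fixed linear combination of $P(i\lambda g_\varepsilon)$, $1\le i\le m$. Therefore

$$\limsup_{\varepsilon\to0}\tau_\varepsilon^{-1}\|P_j(g_\varepsilon)\|_{\mathcal Y}\le c\lambda^{1-j}.$$

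Letting $\lambda\to\infty$ shows that $P_j(g_\varepsilon)=o(\tau_\varepsilon)$ for $j\ge2$.

Now fix $\lambda$ and put $z_\varepsilon=L_A^{-1}g_\varepsilon$ and $r_\varepsilon=\hat y_{\lambda,\varepsilon}-\lambda z_\varepsilon$. Then $\|r_\varepsilon\|_{\mathcal Y}=o(\tau_\varepsilon)$ and

$$L_0r_\varepsilon=\operatorname{div}\big(G(a+\nabla\hat y_{\lambda,\varepsilon})-G(a)-\lambda A\nabla z_\varepsilon\big).\tag{3.8}$$

Test (3.8) with $\phi_\varepsilon$. The left side gives $o(\varepsilon^n)$. For $\mathcal Y=W$ this follows from $\|\nabla\phi_\varepsilon\|_{L^2(Q)}\le c\varepsilon^{n/2}$. For $\mathcal Y=V$ the left side equals $-\int_Qr_\varepsilon'(\phi_\varepsilon'+\mu\Delta\phi_\varepsilon)$, and the second factor has $L^2$ norm at most $c\varepsilon^{(n-2)/2}$. Since $|G|\le1$, we obtain

$$\lambda\int_QA\nabla z_\varepsilon\cdot\nabla\phi_\varepsilon\le2\varepsilon^n\|\nabla\phi\|_{L^1}+o(\varepsilon^n).\tag{3.9}$$

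On the other hand, $L_A(z_\varepsilon-\phi_\varepsilon)=\operatorname{div}((A-A_0)\nabla\phi_\varepsilon)$, so (3.6) gives $\|z_\varepsilon-\phi_\varepsilon\|_W=o(\varepsilon^{n/2})$. Divide (3.9) by $\varepsilon^n$ and let $\varepsilon\to0$, using (3.6) again. The result is

$$\lambda\int_0^T\!\!\int_{\mathbf R^n}A_0\nabla\phi\cdot\nabla\phi\,dxdt\le2\|\nabla\phi\|_{L^1}.$$

The integral is positive and $\lambda$ is arbitrary. So (3.4) is impossible. ∎

In dimension two, assertion (a) cannot be improved to analyticity.

**Theorem 3.2** *Let $n=2$, $y_0=y_1=0$ and $f=0$. Then $S:L^2(Q)\to W$ is not real analytic at $0$.*

*Proof.* Suppose that it is. Then $S$ extends holomorphically, with bounded derivative, to a ball $\|h\|<\rho$ of the complex space $L^2(Q)$. We shall find in this ball a force whose state has a strongly unstable linearization.

Let $Z$ be the Banach space of complex functions $\psi\in C^3(\overline Q)$ with $\psi|_\Sigma=0$ and $\psi(0)=\psi'(0)=0$. With the principal square root, the mapping

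$$\Phi(\psi)=L_0\psi-\operatorname{div}G(\nabla\psi)\in L^2(Q)$$

is holomorphic on the open set of those $\psi\in Z$ for which $1+\nabla\psi\cdot\nabla\psi\notin(-\infty,0]$ on $\overline Q$. Let $\mathcal D$ be the component of $0$ in the part of this set where $\|\Phi(\psi)\|<\rho$. We have $S(\Phi(\psi))=\psi$ for small real $\psi$, hence on $\mathcal D$ by the identity theorem. Differentiation gives

$$\|z\|_W\le c\,\|L_0z-\operatorname{div}(G'(\nabla\psi)\nabla z)\|_{L^2(Q)}\qquad(\psi\in\mathcal D,\ z\in Z).\tag{3.10}$$

Assume $0\in\Omega$. For small $\delta>0$ put $\ell=\delta^{-4/3}$ and $\varepsilon=e^{-2\ell}$, and choose $b\in\mathbf C$ with $1+b^2=\delta e^{2\pi i/3}$. Let $\eta_0(s)=1-(1-s^4)^4$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $\eta_0\in C^3(\mathbf R)$, and on $[0,1]$

$$1-\eta_0(s)\ge(1-s)^4,\qquad|\eta_0'(s)|\le c(1-s)^3.$$

Take a smooth $\theta:[0,T]\to[0,1]$ that vanishes near $0$ and equals $1$ on $[T/4,T]$. Define

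$$s(x)=\ell^{-1}\log(1/|x|)-1,\qquad\eta(x)=\eta_0(s(x)),\qquad\psi=b\,\theta(t)\,x_1\eta(x).$$

Thus $\eta=1$ for $|x|\le\varepsilon$ and $\eta=0$ for $|x|\ge e^{-\ell}$.

We show that $\psi\in\mathcal D$ for small $\delta$. Let $0\le\kappa\le1$, $\beta=\kappa\theta\eta$ and $\xi=\nabla(\kappa\psi)$. Then $\xi=b\beta e_1+O(1/\ell)$, so

$$\operatorname{Re}\big(e^{-\pi i/3}(1+\xi\cdot\xi)\big)=\tfrac12(1-\beta^2+\beta^2\delta)+O(\delta^{4/3})\ge\tfrac18(\delta+1-\eta).$$

Hence $\Phi(\kappa\psi)$ is defined, and $|G'(\xi)|\le c(\delta+1-\eta)^{-3/2}$. Moreover,

$$|D^2(x_1\eta)|\le c|x|^{-1}\big(\ell^{-1}|\eta_0'(s)|+\ell^{-2}|\eta_0''(s)|\big).$$

For radial integrands the measure $|x|^{-2}dx$ becomes $2\pi\ell\,ds$. Therefore

$$\|\Phi(\kappa\psi)\|_{L^2(Q)}^2\le ce^{-4\ell}+c\int_0^1\frac{\ell^{-1}(1-s)^6+\ell^{-3}}{(\delta+(1-s)^4)^3}\,ds\le c\big(e^{-4\ell}+\ell^{-1}\delta^{-5/4}+\ell^{-3}\delta^{-3}\big).$$

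The right side is $O(\delta^{1/12})$. So the segment from $0$ to $\psi$ lies in $\mathcal D$.

On $[T/4,T]\times\{|x|<\varepsilon\}$ we have $\nabla\psi=be_1$ and

$$G'(be_1)=\operatorname{diag}(-\mu\Lambda,\gamma),\qquad\Lambda=\mu^{-1}\delta^{-3/2},\quad\gamma=\delta^{-1/2}e^{-\pi i/3}.$$

Let $\vartheta$ be smooth, equal to $0$ on $[0,T/4]$ and to $1$ on $[T/2,T]$. Let $0\ne\chi\in C_c^\infty(\{|x|<1\})$ be real. In (3.10) take

$$z=\vartheta(t)e^{\Lambda t}\varphi(x),\qquad\varphi(x)=\chi(x/\varepsilon)e^{ix_1/\varepsilon^3}.$$

The function on the right side of (3.10) is then

$$e^{\Lambda t}\big[\vartheta\big(\Lambda^2\varphi-(\mu\Lambda+\gamma)\partial_2^2\varphi\big)+(\vartheta''+2\Lambda\vartheta')\varphi-\mu\vartheta'\Delta\varphi\big].$$

Put $I_\Lambda=\|\vartheta e^{\Lambda t}\|_{L^2(0,T)}\ge ce^{3\Lambda T/4}$. In $L^2(\Omega)$ we have $\|\partial_1\varphi\|\ge c\varepsilon^{-2}$, $\|\varphi\|+\|\partial_2^2\varphi\|\le c\varepsilon^{-1}$ and $\|\Delta\varphi\|\le c\varepsilon^{-5}$. Hence (3.10) implies

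$$\varepsilon^{-2}I_\Lambda\le c\Lambda^2\varepsilon^{-1}I_\Lambda+c\Lambda\varepsilon^{-5}e^{\Lambda T/2},$$

and so $1\le c\Lambda^2\varepsilon+c\Lambda\varepsilon^{-3}e^{-\Lambda T/4}$. Since $\varepsilon=\exp(-2\delta^{-4/3})$ and $4/3<3/2$, the right side tends to $0$ with $\delta$. This is a contradiction. ∎

### 3.1 Case of general observations

We first remove the existence assumption made in [7].

**Theorem 3.3** *For every $n\ge1$ the cost* (3.1) *attains its minimum on $\mathcal U_{ad}$.*

*Proof.* A minimizing sequence $v_j$ is bounded, so we may assume that it converges weakly to some $u\in\mathcal U_{ad}$. By (3.2) and Lemma 2.1(i), (iv), the differences $y(v_j)-y(u)$ are bounded in $W$ and their gradients tend to $0$ in $Y_2$. Thus $y(v_j)\to y(u)$ weakly in $W$, and $J(u)\le\liminf J(v_j)$. ∎

For $u\in\mathcal U_{ad}$ put $a=\nabla y(u)$, $A=G'(a)$ and $z_w=L_A^{-1}Bw$. By Lemma 2.1(i) there is a unique adjoint state $p\in L^2(0,T;H_0^1(\Omega))$ such that

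$$\int_0^T\langle L_Az,p\rangle\,dt=(Cy(u)-z_d,Cz)_M\qquad\text{for all }z\in W_0.\tag{3.11}$$

By Theorem 3.1, $J$ is of class $C^1$ and

$$DJ(u)w=2\int_Qp\,Bw+2(Ru,w)_{\mathcal U}.$$

We call $u$ *stationary* if $DJ(u)(v-u)\ge0$ for all $v\in\mathcal U_{ad}$. Every local minimizer is stationary. Taking $z=\hat y=y(u+w)-y(u)$ in (3.11) and using (3.3), we obtain the identity

$$J(u+w)-J(u)=DJ(u)w+\|C\hat y\|_M^2+(Rw,w)_{\mathcal U}-2\int_QN_1(a,\nabla\hat y)\cdot\nabla p.\tag{3.12}$$

Its quadratic part is

$$J_2(w)=\|Cz_w\|_M^2+(Rw,w)_{\mathcal U}-\int_QG''(a)(\nabla z_w)^{\otimes2}\cdot\nabla p.\tag{3.13}$$

Let $\mathcal F(u)=\{\lambda(v-u):\lambda\ge0,\ v\in\mathcal U_{ad}\}$, and let $\mathcal C(u)=\overline{\mathcal F(u)}\cap\ker DJ(u)$ be the critical cone. The set $\mathcal U_{ad}$ is *polyhedric* at a stationary point $u$ if $\mathcal F(u)\cap\ker DJ(u)$ is dense in $\mathcal C(u)$. This holds for $\mathcal U_{ad}=\mathcal U$ and for pointwise upper and lower bounds in an $L^2$ space (see [4]).

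**Theorem 3.4** *Let $u$ be stationary and suppose that*

$$\nabla p\in X_\varrho,\qquad\varrho=\max\{2,n/2\},\tag{3.14}$$

*which is automatic if $n\le4$. Then the following hold.*

(i) *$J_2$ is a bounded quadratic form on $\mathcal U$, and $J(u+w)=J(u)+DJ(u)w+J_2(w)+o(\|w\|_{\mathcal U}^2)$.*

(ii) *If*

$$J_2(w)>0\quad\text{for all }w\in\mathcal C(u)\setminus\{0\},\tag{3.15}$$

*then there is $\kappa>0$ such that*

$$J(v)\ge J(u)+\kappa\|v-u\|_{\mathcal U}^2\quad\text{for all }v\in\mathcal U_{ad}\text{ near }u\text{ in }\mathcal U.\tag{3.16}$$

(iii) *Let $\mathcal U_{ad}$ be polyhedric at $u$. If $u$ is a local minimizer, then $J_2\ge0$ on $\mathcal C(u)$. Moreover,* (3.15) *and* (3.16) *are equivalent.*

(iv) *There is $c_0=c_0(\Omega,T,\mu)$ such that $u$ is the unique optimal control whenever $c_0\|B\|^2\|\nabla p\|_{X_\varrho}<\nu$.*

The passage from (i) to (ii) and (iii) is the standard argument with Legendre forms (Bonnans and Shapiro [4]). Criteria of the type (iv) were given for semilinear elliptic problems by Ahmad Ali, Deckelnick and Hinze [1].

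*Proof.* The number $q=2\varrho'$ equals $4$ for $n\le4$ and $2n/(n-2)$ for $n\ge4$. It is a Sobolev exponent, so

$$\|\nabla\hat y\|_{Y_q}+\|\nabla z_w\|_{Y_q}\le c\|B\|\,\|w\|_{\mathcal U}.\tag{3.17}$$

Hence $J_2$ is bounded. By (2.2), the last term of (3.12) has absolute value at most $c_0\|B\|^2\|\nabla p\|_{X_\varrho}\|w\|_{\mathcal U}^2$, which gives (iv).

We shall use the following fact:

$$b_j\text{ bounded in }Y_{\varrho'},\quad b_j\to0\text{ in measure on }Q\quad\Longrightarrow\quad\int_Qb_j\cdot\nabla p\to0.\tag{3.18}$$

Indeed, $\varrho'>1$, so $b_j\to0$ in $L^1(Q)$ by Vitali's theorem, and bounded functions are dense in $X_\varrho$.

(i) Let $0<t_j=\|w_j\|_{\mathcal U}\to0$. Put $\hat y_j=y(u+w_j)-y(u)$, $\xi_j=\nabla\hat y_j/t_j$ and $\zeta_j=\nabla z_{w_j}/t_j$. Theorem 3.1 gives $\|\hat y_j-z_{w_j}\|_W=o(t_j)$. Hence $\|C\hat y_j\|_M^2-\|Cz_{w_j}\|_M^2=o(t_j^2)$, and $\xi_j-\zeta_j\to0$ in $L^2(Q)$. The functions

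$$b_j=2t_j^{-2}N_1(a,t_j\xi_j)-G''(a)\zeta_j^{\otimes2}$$

are bounded in $Y_{\varrho'}$ by (2.2) and (3.17). They tend to $0$ in measure, because

$$|b_j|\le ct_j|\xi_j|^3+c|\xi_j-\zeta_j|(|\xi_j|+|\zeta_j|).$$

Now (3.12) and (3.18) give (i).

(ii) If $w_j\to w$ weakly, then $\nabla z_{w_j}\to\nabla z_w$ in $L^2(Q)$ by Lemma 2.1(iv). By (3.17) and (3.18), the integral in (3.13) is therefore weakly sequentially continuous in $w$. In particular, $J_2$ is weakly sequentially lower semicontinuous.

Suppose that (3.16) fails. Then there are $u+t_jw_j\in\mathcal U_{ad}$ with $\|w_j\|_{\mathcal U}=1$, $0<t_j\to0$ and $J(u+t_jw_j)<J(u)+t_j^2/j$. We may assume that $w_j\to w$ weakly, and then $w\in\overline{\mathcal F(u)}$. By (i),

$$t_j^{-1}DJ(u)w_j+J_2(w_j)\le o(1).$$

Since $DJ(u)w_j\ge0$, it follows that $DJ(u)w=0$ and $\limsup J_2(w_j)\le0$. So $w\in\mathcal C(u)$ and $J_2(w)\le0$, and (3.15) forces $w=0$. But then the integral in (3.13) tends to $0$ along $w_j$, and $\liminf J_2(w_j)\ge\nu$. This is a contradiction.

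(iii) Let (3.16) hold with some $\kappa\ge0$. For $w\in\mathcal F(u)\cap\ker DJ(u)$, apply (i) to $tw$ and let $t\downarrow0$. This gives $J_2(w)\ge\kappa\|w\|_{\mathcal U}^2$, and the inequality extends to $\mathcal C(u)$ by density. Together with (ii) this proves (iii). ∎

### 3.2 Case of distributive, terminal value and velocity observations

The two observations treated in [7] are

$$C_1y=(y,y(T))\in L^2(Q)\times L^2(\Omega),\qquad C_2y=y'\in L^2(Q).$$

Both are bounded on $V$. Consider any $C\in\mathcal L(V,M)$ and any Sobolev exponent $q$. Taking $z=\mathcal Z_AF$ in (3.11) and using Lemma 2.1(iii), we find

$$\Big|\int_QF\cdot\nabla p\Big|\le c\|Cy(u)-z_d\|_M\|F\|_{X_{q'}}\qquad(F\in X_2).$$

By duality, $\|\nabla p\|_{X_q}\le c\|Cy(u)-z_d\|_M$. Now $\varrho=\max\{2,n/2\}$ is a Sobolev exponent precisely when $n\le6$, so (3.14) holds in these dimensions. Also $S:L^2(Q)\to V$ is of class $C^2$ for $n\le5$, by Theorem 3.1(a), (c). We have thus proved the next result.

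**Theorem 3.5** *Let $n\le6$ and $C\in\mathcal L(V,M)$, for instance $C=C_1$ or $C=C_2$. For every $z_d\in M$, the conclusions of Theorem* 3.4 *hold at every stationary point. If $n\le5$, then $J$ is of class $C^2$ on $\mathcal U$.*

### 3.3 Case of higher dimensions

It remains to show that the bounds $n\le4$ and $n\le6$ cannot be raised.

**Theorem 3.6** *Let $\mathcal U_{ad}=\mathcal U=L^2(Q)$, $B=R=I$ and $y_0=y_1=0$. Assume either that $n\ge5$, $M=W$ and $C=I$, or that $n\ge7$ and $C\in\{C_1,C_2\}$. Then there are $f\in L^2(Q)$, $z_d\in M$ and $u\in\mathcal U$ such that*

$$DJ(u)=0,\qquad J_2(w)\ge\|w\|_{\mathcal U}^2\quad\text{for all }w\in\mathcal U,$$

*but $u$ is not a local minimizer of $J$.*

*Proof.* Assume $0\in\Omega$. Take $0\ne\theta\in C_c^\infty(0,T)$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $0$. Put

$$p(t,x)=\theta(t)\chi(x)|x|^{-5/4},\qquad f=p,\qquad u=-p.$$

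The function $\chi|x|^{-5/4}$ belongs to $H_0^1(\Omega)$ for $n\ge5$, and to $H^2(\Omega)$ for $n\ge7$. Since $f+u=0$, we have $y(u)=0$ and $A=I$.

We choose $z_d$ so that $p$ satisfies (3.11). For $M=W$ this is possible by the Riesz representation theorem. For $n\ge7$ the function $\omega=p''+\mu\Delta p'-\Delta p$ lies in $L^2(Q)$, and $\int_0^T\langle L_Iz,p\rangle\,dt=\int_Q\omega z$ for $z\in W_0$. We take $z_d=(-\omega,0)$ for $C_1$, and $z_d(t)=-\int_t^T\omega(s)\,ds$ for $C_2$.

Then $DJ(u)w=2\int_Q(p+u)w=0$. Since $G''(0)=0$, the integrand in (3.13) vanishes, and $J_2(w)\ge\|w\|_{\mathcal U}^2$.

Let $0\ne\varphi\in C_c^\infty(\{|x|<1\})$ be radial and nonincreasing in $|x|$. Set

$$\phi_\varepsilon=-\varepsilon\theta(t)\varphi(x/\varepsilon),\qquad w_\varepsilon=L_0\phi_\varepsilon-\operatorname{div}G(\nabla\phi_\varepsilon).$$

Then $y(u+w_\varepsilon)=\phi_\varepsilon$, $\|w_\varepsilon\|_{\mathcal U}^2\le c\varepsilon^{n-2}$ and $\|C\phi_\varepsilon\|_M^2\le c\varepsilon^n$. For small $\varepsilon$,

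$$\nabla\phi_\varepsilon\cdot\nabla p=-\tfrac54\,\theta(t)^2\,|(\nabla\varphi)(x/\varepsilon)|\,|x|^{-9/4}.$$

By scaling, the last term of (3.12) equals

$$2\int_Q\Big(1-\frac1{\sqrt{1+|\nabla\phi_\varepsilon|^2}}\Big)\nabla\phi_\varepsilon\cdot\nabla p=-c_1\varepsilon^{n-9/4},$$

where $c_1>0$ is independent of $\varepsilon$. Hence

$$J(u+w_\varepsilon)-J(u)\le c\varepsilon^{n-2}-c_1\varepsilon^{n-9/4}<0$$

for small $\varepsilon$, while $w_\varepsilon\to0$ in $\mathcal U$. ∎
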